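# The Cost of Estimating the Margins First in Semiparametric Gaussian Copula Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two-step density estimators evaluate a copula at marginal distribution functions, each estimated from its own variable. We ask whether this separation can slow the rate of convergence. We consider positive data in fixed dimension, twice differentiable marginal densities with regular tails, and a Gaussian copula. The smallest eigenvalue $\sigma^2$ of the correlation matrix may decrease with the sample size $n$. For squared Hellinger loss, with rates truncated at one, the minimax rate is $n^{-4/5}+n^{-6/7}\sigma^{-2/7}$. A new two-step estimator, tuned to $\sigma$, attains this rate in dimension two and for totally positive Gaussian copulas in any dimension. In dimension three, with pairwise correlations bounded away from $\pm1$, the best two-step rate is $n^{-4/5}+\log\log(16+n\sigma^2)/(n\sigma^2)$, even if the copula is known. In that case no two-step estimator is uniformly consistent at $\sigma=n^{-1/2}$, although joint estimation gives the rate $n^{-5/7}$.

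**Keywords:** Copula, cross-ratio, minimax rate, multicollinearity, total positivity, two-step estimation

**JEL Classification:** C13, C14

## 1 Introduction

Copula models are attractive because they split a multivariate problem into univariate ones. Liebscher (2005) applies this idea to density estimation. Bouezmarni and Rombouts (2007) adapt it to positive data: they smooth each marginal density with a gamma or local linear kernel, and evaluate a parametric copula density at the empirical distribution functions. For a fixed, bounded and Lipschitz copula density they obtain the univariate rate $n^{-4/5}$. Nagler and Czado (2016) derive dimension-free rates for simplified vines.

Positive economic variables, however, often nearly satisfy an identity. Their density then lies along a thin ridge, whose position is determined by the marginal distribution functions. Small marginal errors displace the ridge unless they cancel. It is not clear that estimators computed from different variables can be made to err together.

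Earlier work measures the cost of two-step estimation through asymptotic variances. The closest study is Joe (2005), who considers parametric marginals and finds that the two-step method can sometimes remain efficient at the Fréchet upper bound. Chen, Fan, and Tsyrennikov (2006) reach efficiency by estimating the marginals and the copula jointly. Klaassen and Wellner (1997), Hoff, Niu, and Wellner (2014) and Segers, van den Akker, and Werker (2014) treat efficient estimation of a fixed Gaussian copula. In a related problem, Durot and Mukherjee (2024) recover a monotone link from shuffled data under vanishing noise, without smoothness assumptions. We know of no published result that gives the best rate attainable by two-step density estimators as dependence becomes strong.

We study this question for the Gaussian copula in fixed dimension, with twice differentiable marginal densities, regular tails and Hellinger loss. In dimension two, and more generally under total positivity, separation costs only a constant factor, however strong the dependence. This requires a new marginal estimator, because the empirical distribution function loses a power of $n$. When three variables are nearly collinear but no two of them are, every two-step estimator can lose a power of $n$. We determine this loss up to constants.

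Section 2 defines the estimators and Section 3 states the results. Section 4 applies them to two stylized examples, and Section 5 discusses their limits. All proofs are in the appendix.

## 2 Semiparametric density estimators

We observe $n$ independent rows $(X_i^1,\dots,X_i^d)$ in $(0,\infty)^d$, $d\ge2$, with density

$$f(x)=\gamma_R(F_1(x_1),\dots,F_d(x_d))\prod_{j=1}^d f_j(x_j).\tag{1}$$

Here $\gamma_R$ is the Gaussian copula density with nonsingular correlation matrix $R$, set to zero on the boundary of the unit cube. We write $\Omega=R^{-1}$, and $\phi$, $\Phi$ for the standard normal density and distribution function. The loss is $H^2(f,\hat f)=\int(f^{1/2}-\hat f^{1/2})^2$.

A **two-step estimator** has the form

$$\hat f(x)=\gamma_{\hat R}(\hat F_1(x_1),\dots,\hat F_d(x_d))\prod_{j=1}^d\hat f_j(x_j),\tag{2}$$

where the $[0,1]$-valued function $\hat F_j$ is computed from $X_1^j,\dots,X_n^j$ alone. The matrix $\hat R$ and the nonnegative functions $\hat f_j$ may use all the data, and $\hat f_j$ need not be the derivative of $\hat F_j$. The Gaussian copula estimators of Bouezmarni and Rombouts (2007) are of this form for any bandwidths, once negative marginal estimates are set to zero.

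We now define a particular two-step estimator. Let $X_{(1)}<\dots<X_{(n)}$ be the ordered values of one variable. Fix a bandwidth $h$ and a trimming level $\kappa$, and put $N=n+1$ and $z_\kappa=\Phi^{-1}(1-\kappa)$. For a shift $r\in(0,1)$, let $v_0<\dots<v_J$ be the numbers $\tan((l+r)h)$ with $l\in\mathbb Z$ and $|(l+r)h|\le\arctan z_\kappa$. Let $i_k$ be the integer nearest to $N\Phi(v_k)$, and let $\zeta_k=\Phi^{-1}(i_k/N)$. The point $(X_{(i_k)},\zeta_k)$ is called knot $k$.

Through three consecutive knots passes a unique Möbius map $x\mapsto(c_1x+c_2)/(c_3x+c_4)$, and it is increasing between them. We define $S_r$ as follows.

- On $[X_{(i_k)},X_{(i_{k+1})}]$, $1\le k\le J-2$, it is the average of the map through knots $k-1,k,k+1$ and the map through knots $k,k+1,k+2$.
- Below $X_{(i_1)}$ it is $\zeta_1+\log(x/X_{(i_1)})$. Above $X_{(i_{J-1})}$ it is $\zeta_{J-1}+\log(x/X_{(i_{J-1})})$.

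The marginal estimators are

$$\hat F(x)=\Phi\Big(\int_0^1S_r(x)\,dr\Big)\quad\text{and}\quad \hat F'(x).$$

The construction draws on three known ideas: rational interpolation (Fuhr and Kallay, 1992), averaging over shifts (Scott, 1985), and the small distortion of cross-ratios by smooth maps (de Melo and van Strien, 1993). Because of the third, the estimation error is nearly the same function of the underlying normal scores for every marginal distribution. Averaging makes this function insensitive to small changes in those scores. The errors for strongly correlated variables therefore cancel.

For the second step we use a selection theorem of Le Cam and Birgé; see Birgé (2006). For any finite set $\mathcal M$ of probability densities, there is a rule which, given $n$ independent observations from any density $f$, selects $\hat p\in\mathcal M$ with

$$E H^2(f,\hat p)\le C\Big\{\min_{p\in\mathcal M}H^2(f,p)+\frac{\log(2|\mathcal M|)}{n}\Big\},\tag{3}$$

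where $C$ is universal. Let $\mathcal N$ be a minimal entrywise $n^{-7}$-net of the correlation matrices with smallest eigenvalue at least $n^{-6}$. We estimate the marginals from half of the rows and select $\hat R\in\mathcal N$ by (3) from the other half. The result is the **Möbius estimator** $\hat f_M$, which is a probability density. For this estimator $n$ denotes the size of each half, a convention that affects only constants.

## 3 Convergence properties

Write $\langle z\rangle=1+|z|$ and fix $L\ge2$.

**Assumptions on the marginals and the smoothing parameters**

**A1.** Each $q=F_j^{-1}\circ\Phi$ is three times continuously differentiable, with $q'>0$, $q(0)\le L$, $1/L\le q'(0)\le L$ and

$$|q''(z)|\le L\langle z\rangle q'(z),\qquad |q'''(z)|\le L\langle z\rangle^2q'(z).\tag{4}$$

**A2.** $h\le n^{-1/5}$ and $1/(nh)\le\kappa\le\kappa_0$, where $\kappa_0$ is a sufficiently small absolute constant.

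Condition (4) holds for some $L$ if $w|f_j'|/f_j^2$ and $w^2|f_j''|/f_j^3$ are bounded, where $w=F_j(1-F_j)$. The first bound is the condition of Csörgő and Révész (1978). Gamma, lognormal, inverse Gaussian and truncated normal marginals qualify. A density may thus be zero, positive or infinite at the boundary.

**Assumptions on the copula**

**P1.** $\lambda_{\min}(R)\ge\sigma^2$, where $\sigma\in(0,1]$ may depend on $n$.

**P2.** After changing the signs of some coordinates, $\Omega_{ij}\le0$ for all $i\ne j$.

**P3.** $d\ge3$, $|R_{ij}|\le\bar\rho<1$ for $1\le i<j\le3$, and all other correlations vanish.

Condition P2 is total positivity up to signs; see Karlin and Rinott (1983). It always holds when $d=2$. It also covers one-factor and first-order autoregressive matrices.

Let $\mathcal R_n(\hat f,R)$ be the supremum of $EH^2(f,\hat f)$ over marginals satisfying A1. Define

$$a_n=\min\{1,\ n^{-4/5}+n^{-6/7}\sigma^{-2/7}\},\qquad b_n=\min\Big\{1,\ n^{-4/5}+\frac{\log\log(16+n\sigma^2)}{n\sigma^2}\Big\},\tag{5}$$

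$$h_n=\max\big\{n^{-1},\ \min\{n^{-1/5},(\sigma^2/n)^{1/7}\}\big\},\tag{6}$$

so that $a_n\asymp1/(nh_n)$. All statements hold for $n\ge n_0$. The positive constants $c$, $C$, $n_0$, and those implied by $\asymp$ and $O(\cdot)$, depend only on $d$, $L$ and, under P3, $\bar\rho$. They never depend on $\sigma$.

If a value of $\kappa$ prescribed below exceeds $\kappa_0$, the claimed rate is of order one, and we let $\hat f_M$ use fixed lognormal marginals.

The first proposition provides the benchmark.

**Proposition 1. Minimax rate over all estimators**

*(i) For each $\sigma$ there is an estimator with $\mathcal R_n(\hat f,R)\le Ca_n$ for every $R$ satisfying P1.*

*(ii) If $\lambda_{\min}(R)=\sigma^2$, every estimator satisfies $\mathcal R_n(\hat f,R)\ge ca_n$, even when $R$ is known.*

The second term of $a_n$ is the usual squared error $(\sigma^2/n)^{6/7}$ for a curve with three derivatives, divided by the squared width of the ridge. The estimator in (i) selects all marginals jointly. Under total positivity this is unnecessary.

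**Proposition 2. Optimality of two-step estimation under total positivity**

*Under P1 and P2, the Möbius estimator with $h=h_n$ and $\kappa=1/(nh_n)$ satisfies $\mathcal R_n(\hat f_M,R)\le Ca_n$.*

The next proposition gives the cost of separation when P2 is dropped.

**Proposition 3. Minimax rate over two-step estimators**

*(i) Under P1, the Möbius estimator with $h=n^{-1/5}$ and $\kappa=\max\{n^{-4/5},1/(n\sigma^2)\}$ satisfies $\mathcal R_n(\hat f_M,R)\le Cb_n$.*

*(ii) If P3 holds and $\lambda_{\min}(R)=\sigma^2$, every two-step estimator satisfies $\mathcal R_n(\hat f,R)\ge cb_n$. This remains true if $R$ is known and $\hat F_2,\dots,\hat F_d$ may use all the data.*

**Remark 1.** *Part (ii) applies for every $\sigma$, with $R_{12}=R_{13}=R_{23}=-(1-\sigma^2)/2$. Over all matrices satisfying P1, the two-step minimax risk is therefore of order $a_n$ for $d=2$ and of order $b_n$ for every $d\ge3$.*

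The iterated logarithm comes from the normal tails, as it does for the Wasserstein distance of a normal sample (Bobkov and Ledoux, 2019). Our final result shows that the usual first step cannot replace ours in Proposition 2.

**Proposition 4. Lower bound for the empirical distribution function**

*Let $d=2$, $R_{12}=1-\sigma^2$ and $\sigma\le1/2$, with standard lognormal marginals. If $\hat F_1$ in (2) is the empirical distribution function, then $EH^2(f,\hat f)\ge c\min\{1,1/(n\sigma)\}$, whatever the other components of (2).*

## 4 Application

Consider first the prices of two share classes of the same company, modelled by (1) with correlation $1-\sigma^2$. Propositions 2 and 4 apply to this pair.

Consider next the share price, the number of shares and the reported market value. Suppose that the first two have a fixed nondegenerate bivariate lognormal law. Suppose also that the third is their product times an independent lognormal error with small log-standard deviation. Then P3 holds, with $\sigma$ of the order of that standard deviation. Table 1 compares the rates.

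Table 1: Order of the squared Hellinger risk.

| | $\sigma=n^{-1/5}$ | $\sigma=n^{-1/2}$ | $\sigma=n^{-1}$ |
|---|---|---|---|
| Minimax rate, either copula | $n^{-4/5}$ | $n^{-5/7}$ | $n^{-4/7}$ |
| Two variables, Möbius estimator | $n^{-4/5}$ | $n^{-5/7}$ | $n^{-4/7}$ |
| Two variables, empirical $\hat F_1$ (lower bound) | $n^{-4/5}$ | $n^{-1/2}$ | $1$ |
| Three variables, two-step minimax rate | $n^{-3/5}\log\log n$ | $1$ | $1$ |

## 5 Conclusion

For Gaussian copulas with marginals satisfying A1, the cost of estimating the margins first depends on the form of the dependence as well as its strength. Under total positivity the marginal errors can be made to cancel. Under the three-variable multicollinearity of P3, estimating even one marginal distribution function on its own forces the rate $b_n$.

We have not treated other copula families, growing dimension or numerical performance. Our smoothing parameters also use $\sigma$. Whether a purely univariate choice can attain $a_n$ for all $\sigma$ in dimension two remains open.

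## Appendix

We use the standard bound (Tsybakov, 2009, Chapter 2) that, for probability densities $p$ and $\tilde p$,

$$\int\min(p^{\otimes n},\tilde p^{\otimes n})\ge\tfrac12\big(1-H^2(p,\tilde p)/2\big)^{2n}.\tag{7}$$

Let $\chi(x)=x-1-\log x$. This function is convex, and $0\le\chi(x)\le(x-1)^2/x$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals one on $[-1/4,1/4]$ and vanishes outside $[-1/2,1/2]$.

**Lemma 1.** *Let $f$ and $\tilde f$ be densities of the form (1) with the same $R$, and let $q_j=F_j^{-1}\circ\Phi$ satisfy A1. Suppose that $\tilde F_j(q_j(z))=\Phi(z+g_j(z))$ on an interval $I_j$, where $g_j$ is bounded and Lipschitz on $\mathbb R$ and $1+g_j'$ is bounded below by a positive number. For $Z\sim N(0,R)$ and $g=(g_j(Z_j))_j$,*

$$H^2(f,\tilde f)\le E\,g^\top\Omega g+2\sum_jE\chi(1+g_j'(Z_j))+3\sum_jP(Z_j\notin I_j).$$

*Proof.* Let $\phi_R$ be the density of $Z$. Then $p(z)=\phi_R(z+g(z))\prod_j(1+g_j'(z_j))$ is a probability density. Integration by parts gives $EZ^\top\Omega g=\sum_jEg_j'$. Hence

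$$H^2(\phi_R,p)\le\int\phi_R\log(\phi_R/p)=\tfrac12E\,g^\top\Omega g+\sum_jE\chi(1+g_j').$$

On $B=\prod_jI_j$, the substitution $x_j=q_j(z_j)$ turns $(f,\tilde f)$ into $(\phi_R,p)$. All four densities have mass one, so

$$H^2(f,\tilde f)\le\int_B(\sqrt{\phi_R}-\sqrt p)^2+\int_{B^c}(\phi_R+p).$$

Finally use $p\le2\phi_R+2(\sqrt p-\sqrt{\phi_R})^2$ on $B^c$. ■

**Lemma 2.** *Assume A1 and A2. Let $Z_0,\dots,Z_n$ be independent standard normal variables, and compute $\hat F$ from $q(Z_1),\dots,q(Z_n)$. Then $\hat F(q(z))=\Phi(z+g(z))$ on a random interval $I$, with $g$ as in Lemma 1. Moreover, there are an event $\mathcal E$ determined by $Z_1,\dots,Z_n$ and an odd, weakly differentiable function $\Psi=\Psi(Z_0,\dots,Z_n)$, not depending on $q$, such that*

*(a) $P(\mathcal E^c)+P(Z_0\notin I)\le C\kappa$;*

*(b) $E|\nabla\Psi|^2\le C\kappa$;*

*(c) $E\Psi^2\le Cn^{-1}\log\log(1/\kappa)$;*

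*(d) $E1_{\mathcal E}(g(Z_0)-\Psi)^2\le Ch^6$ and $E1_{\mathcal E}\chi(1+g'(Z_0))\le C\kappa$.*

*Proof. Step 1: the grid.* Put $m_k=i_{k+1}-i_k$, $n_k=\min(i_k,N-i_k)$ and $\delta_k=\zeta_{k+1}-\zeta_k$. By A2, $z_\kappa\le\sqrt{2\log n}$ and $h\langle z_\kappa\rangle^3\to0$. Thus $v_{k+1}-v_k\asymp h\langle v_k\rangle^2$, and $\phi$ varies by a bounded factor over neighbouring grid intervals.

Since $\phi(z_\kappa)\ge\kappa z_\kappa$, we have $Nh\langle z\rangle^2\phi(z)\ge z_\kappa^3$ for $|z|\le z_\kappa$. For small $\kappa_0$, all $m_k$ therefore exceed any prescribed constant, and rounding does not change orders. We obtain

$$\delta_k\asymp h\langle v_k\rangle^2,\qquad m_k\asymp N\phi(v_k)\delta_k,\qquad n_k\asymp N\phi(v_k)/\langle v_k\rangle.\tag{8}$$

Also $n_k\ge m_k$, $J/N\le C\kappa$ and $n_1+n_{J-1}\le CN\kappa$.

Let $\pi(l)$ be the measure of the set of shifts for which rank $l$ is a knot. Fixing the rounded value of $N\Phi(v)$ confines $\arctan v$ to an interval of length $O(1/(N\phi(v)\langle v\rangle^2))$. Dividing by $h$ gives $\pi(i_k)\le C/m_k$.

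*Step 2: order statistics.* Put $W_k=Z_{(i_k)}$, $U_k=\Phi(W_k)$, $D_k=W_{k+1}-W_k$ and

$$\Lambda_k=\max_{|l-k|\le1}\max(D_l/\delta_l,\ \delta_l/D_l).$$

Let $B$ have the Beta$(a,N-a)$ law, and let $p\le a/4$ be a positive integer. The beta moments give $\|B/EB-1\|_{2p}\le C_pa^{-1/2}$ and $\|EB/B\|_{2p}\le2$. Hence $B^*=\max(B/EB,EB/B)$ satisfies $\|B^*-1\|_p\le C_pa^{-1/2}$.

The function $\iota=\phi\circ\Phi^{-1}$ is concave and vanishes at 0 and 1. Therefore $\iota(u)/\iota(v)\le\max\{u/v,(1-u)/(1-v)\}$. Furthermore,

$$D_k=(U_{k+1}-U_k)\int_0^1\frac{dt}{\iota((1-t)U_k+tU_{k+1})},$$

and replacing each $U$ by its mean gives $\delta_k$. So $\max(D_k/\delta_k,\delta_k/D_k)$ is at most the product of $B^*$ over the five beta variables $U_{k+1}-U_k$, $U_k$, $U_{k+1}$, $1-U_k$ and $1-U_{k+1}$.

Since $(\operatorname{logit}\Phi)'(z)\ge c\langle z\rangle$, we also have

$$\langle\zeta_k\rangle|W_k-\zeta_k|\le C|\operatorname{logit}U_k-\operatorname{logit}EU_k|.$$

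Hölder's inequality now yields

$$\|\Lambda_k^3-1\|_{24}\le Cm_k^{-1/2},\qquad\|W_k-\zeta_k\|_{24}\le C\langle v_k\rangle^{-1}n_k^{-1/2}.\tag{9}$$

Call $[W_k,W_{k+1}]$ cell $k$. For any $V_k\ge0$ determined by the sample, the Cauchy–Schwarz inequality gives

$$E\,V_k1\{Z_0\in\text{cell }k\}\le C(m_k/N)\|V_k\|_2.\tag{10}$$

Define $g_r(z)=S_r(q(z))-z$ on $[W_1,W_{J-1}]$, and extend it continuously by constants. Let $\Psi_r$ be the same function when the interpolation is applied directly to the $Z_i$, that is, when $q$ is the identity. Set $g=\int_0^1g_r\,dr$ and $\Psi=\int_0^1\Psi_r(Z_0)\,dr$. Both are finite convex combinations. Let $I$ be the intersection of the intervals $[W_1,W_{J-1}]$ over all shifts. Step 1 gives $P(Z_0\notin I)\le C\kappa$.

Let $\mathcal E$ be the event that $\max_{1\le i\le n}|Z_i|\le2\sqrt{\log n}$ and that $D_k\le1/\log n$ for all $k$ and $r$. By (8), (9) and Markov's inequality, each spacing violates its bound with probability at most $Cn^{-4}$. There are at most $N^2$ pairs of ranks, so $P(\mathcal E^c)\le C/n$. This proves (a).

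*Step 3: one cell.* Write $(a,b,e)=(W_k,W_{k+1},W_{k+2})$. On cell $k$, the Möbius map sending these points to $(\zeta_k,\zeta_{k+1},\zeta_{k+2})$ is $\zeta_k+\delta_kp(z)$, where

$$\frac{p(z)}{1-p(z)}=\lambda\,\frac{z-a}{b-z},\qquad\lambda=\frac{(e-b)(\delta_k+\delta_{k+1})}{(e-a)\,\delta_{k+1}}\in[\Lambda_k^{-2},\Lambda_k^2].\tag{11}$$

With $y=(z-a)/(b-a)$, this reads $p=\lambda y/(1-y+\lambda y)$. Hence $\partial p/\partial y\in[\Lambda_k^{-2},\Lambda_k^2]$ and $|\partial p/\partial\log\lambda|\le1/4$. The derivatives of $\log\lambda$ in $a$, $b$ and $e$ are at most $1/D_{k+1}$ in modulus. The map through knots $k-1,k,k+1$ is handled by reflection. Thus, on cell $k$,

$$\Lambda_k^{-3}\le1+\Psi_r'\le\Lambda_k^3,\qquad|\partial\Psi_r/\partial W_l|\le C\Lambda_k^3\,1\{k-1\le l\le k+2\}.\tag{12}$$

Outside the cells, $\Psi_r$ equals $\zeta_1-W_1$ or $\zeta_{J-1}-W_{J-1}$.

*Step 4: proof of (b) and (c).* Reversing all signs exchanges the shifts $r$ and $1-r$, so $\Psi$ is odd. Since $m_k\ge2$, the knots stay distinct along almost every line parallel to a coordinate axis. Hence $\Psi$ is locally Lipschitz on those lines, and the bounds below give weak differentiability.

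An observation affects $\Psi_r$ locally only if its rank is a knot. By the Cauchy–Schwarz inequality in $r$,

$$\sum_{i=1}^n\Big(\frac{\partial\Psi}{\partial Z_i}\Big)^2\le\int_0^1\sum_l\pi(i_l)\Big(\frac{\partial\Psi_r(Z_0)}{\partial W_l}\Big)^2dr.$$

The integrand is at most $C\Lambda_k^6/m_k$ on cell $k$, and at most one outside the cells. Also $(\Psi_r')^2\le(\Lambda_k^3-1)^2$ on cell $k$, and $\Psi_r'=0$ outside. By (9) and (10), each cell contributes at most $C/N$ to $E|\nabla\Psi|^2$. The tails contribute at most $C\kappa$. This proves (b).

On cell $k$ we have $|\Psi_r|\le|W_k-\zeta_k|+\delta_k\Lambda_k(\Lambda_k^3-1)$. By (9), each tail contributes at most $C/N$ to $E\Psi_r^2(Z_0)$. Therefore

$$E\Psi_r^2(Z_0)\le\frac CN\Big\{1+\sum_k\Big(\frac{m_k}{\langle v_k\rangle^2n_k}+\delta_k^2\Big)\Big\}\le\frac CN\Big\{1+\sum_k\frac{\delta_k}{\langle v_k\rangle}\Big\}\le\frac{C\log z_\kappa}N.$$

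Jensen's inequality gives (c).

*Step 5: proof of (d).* Let $G(s,t)=\log\int_0^1q'(s+u(t-s))\,du$, the logarithm of the divided difference of $q$. On $\mathcal E$, condition (4) shows that $q'$ varies by a bounded factor on $[W_{k-1},W_{k+2}]$. It follows that $|\partial_s\partial_tG|\le C\langle W_k\rangle^2$ for $s,t$ in this interval.

Let $\tilde p(z)$ be given by (11) with $z,a,b,e$ replaced by their images under $q$. Then

$$\operatorname{logit}\tilde p-\operatorname{logit}p=G(b,e)-G(a,e)-G(b,z)+G(a,z),$$

$$\log\frac{(\operatorname{logit}\tilde p)'}{(\operatorname{logit}p)'}=G(z,z)-G(z,b)-G(a,z)+G(a,b).$$

Both right sides are mixed differences of $G$. They are therefore $O(\xi_k)$, where $\xi_k=\langle W_k\rangle^2(W_{k+2}-W_{k-1})^2$. Both $p$ and $\log\{p(1-p)\}$ are 1-Lipschitz functions of $\operatorname{logit}p$. The reflected map satisfies the same bounds. Hence, on $\mathcal E$ and on cell $k$,

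$$|g_r-\Psi_r|\le C\delta_k\xi_k,\qquad\Big|\log\frac{1+g_r'}{1+\Psi_r'}\Big|\le C\xi_k.\tag{13}$$

Outside the cells, $g_r=\Psi_r$.

On $\mathcal E$ we have $\xi_k\le C$. So (12) and (13) give $\chi(1+g_r')\le C\{(\Lambda_k^3-1)^2+\xi_k^2\}$. By (9), $\|\xi_k\|_4\le Ch^2\langle v_k\rangle^6$. Apply (10) and use $\sum_k\phi(v_k)\delta_k\langle v_k\rangle^{16}\le C$. For each $r$, the two expectations in (d) are then at most $Ch^6$ and $C(J/N+h^4)\le C\kappa$. Convexity allows us to average over $r$. ■

**Proof of Proposition 1**

(i) We may assume $\sigma\ge n^{-3}$, since otherwise $a_n=1$. Put $h=h_n$ and $z_n=2\sqrt{\log n}$. For $q$ satisfying A1 and each integer $|k|\le z_n+1$, define

$$l_k=\lfloor\log q'(k)\rfloor,\qquad j_k=\lfloor e^{-l_k}q(k)\rfloor,\qquad Q_k=e^{-l_k}q-j_k\ \text{ on }[k-1,k+1].$$

By A1, the pair $(l_k,j_k)$ takes at most $n^C$ values. With $A_k=e^{C\langle k\rangle}$, the function $Q_k$ and its first three derivatives are bounded by $A_k$, and $Q_k'\ge1/A_k$.

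The unit ball of $C^m$ on a fixed interval has uniform $\epsilon$-entropy at most $C\epsilon^{-1/m}$ (Kolmogorov and Tikhomirov, 1959). Put $\tau_k=h\langle k\rangle^2$. Partition the admissible $q$ so that, for every $k$, members of a class share $(l_k,j_k)$, their $Q_k$ differ by at most $A_k\tau_k^3$, and their $Q_k'$ differ by at most $A_k\tau_k^2$. The logarithm of the number of classes needed is at most $C\sum_k(\log n+1/\tau_k)\le C/h$.

Choose a representative $\tilde q$ of each class. For $q$ in that class, let $g(z)=\tilde q^{-1}(q(z))-z$ on $[-z_n,z_n]$, extended by constants. If $k$ is the integer nearest to $z$, then

$$|g(z)|\le A_k^2\tau_k^3,\qquad|g'(z)|\le A_k^2(\tau_k^2+|g(z)|).$$

Both bounds tend to zero uniformly, because $A_k=n^{o(1)}$. In particular, $g$ is well defined. By Lemma 1, replacing the marginals by their representatives costs at most $C(h^6/\sigma^2+h^4+1/n)\le Ca_n$ in $H^2$.

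Replacing $R$ by its nearest neighbour $R'\in\mathcal N$ costs

$$H^2(\phi_R,\phi_{R'})\le Cn^{12}\|R-R'\|^2\le Cn^{-2},$$

and $|\mathcal N|\le n^C$. Apply (3) to all combinations of representatives and matrices. Its complexity term is at most $C/(nh)\le Ca_n$.

(ii) Relabel the variables so that $1/(d\sigma^2)\le\Omega_{11}\le1/\sigma^2$. Work with $Y_j=\log X^j$, which leaves $H$ unchanged. With $h=h_n$ and $\omega_k\in\{0,1\}$, let $(T_\omega(Y_1),Y_2,\dots,Y_d)\sim N(0,R)$, where

$$T_\omega(y)=y+\epsilon h^3\sum_{k=1}^{\lfloor1/h\rfloor}\omega_k\psi(y/h-k).$$

For a small fixed $\epsilon$, the function $q_1=\exp\circ\,T_\omega^{-1}$ satisfies A1. The density of $Y_1$ is $p_\omega=\phi(T_\omega)T_\omega'$. If $\omega$ and $\omega'$ differ only at $k$, conditioning on $Y_1$ gives

$$H^2(f_\omega,f_{\omega'})=H^2(p_\omega,p_{\omega'})+2\int\sqrt{p_\omega p_{\omega'}}\,\Big(1-e^{-(\Omega_{11}-1)(T_\omega-T_{\omega'})^2/8}\Big).$$

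On the affected interval, $\log(p_\omega/p_{\omega'})=\pm\epsilon h^2\psi'(y/h-k)+O(h^3)$. Therefore

$$H^2(f_\omega,f_{\omega'})\asymp h^5+h\min(1,h^6/\sigma^2)\asymp1/n.$$

The two densities differ only on the slab $|y_1/h-k|<1/2$. On this slab, the two losses of any $\hat f$ sum to at least $H^2(f_\omega,f_{\omega'})/2$. By (7), the two expected losses there sum to at least $c/n$. Averaging over $\omega$ and summing over $k$, as in Assouad's lemma, gives the lower bound $c/(nh)$. ■

**Proof of Proposition 2**

We may assume $\kappa\le\kappa_0$. Then A2 holds and $\sigma\ge n^{-3}$. Add an independent row with index 0, and let $\mathbf Z^j\in\mathbb R^{n+1}$ collect the normal scores $\Phi^{-1}(F_j(X_i^j))$. Put $V=(\Psi(\mathbf Z^j))_{j\le d}$.

Apply Lemma 1 conditionally on the sample, on the intersection of the $d$ events $\mathcal E$. Elsewhere bound the loss by 2. We have $g^\top\Omega g\le2V^\top\Omega V+2\sigma^{-2}|g-V|^2$. The second step adds at most $C\log n/n\le C\kappa$, by (3) and the bounds on $\mathcal N$ above. Lemma 2 therefore gives

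$$\mathcal R_n(\hat f_M,R)\le C\{\kappa+h^6/\sigma^2+EV^\top\Omega V\}.\tag{14}$$

This inequality uses only A1, A2, P1 and $\sigma\ge n^{-3}$.

Let $w_k$ be the squared norm of the degree $k$ part of the Hermite expansion of $\Psi$. It vanishes for even $k$, because $\Psi$ is odd. Since $\operatorname{Cov}(\mathbf Z^i,\mathbf Z^j)$ is $R_{ij}$ times the identity, the standard Hermite identities (Janson, 1997) give

$$EV^\top\Omega V=\sum_{k\text{ odd}}w_k\sum_{i,j}\Omega_{ij}R_{ij}^k,\qquad\sum_kkw_k=E|\nabla\Psi|^2.$$

For odd $k$, the inner sum is invariant under sign changes of the coordinates. By P2 we may thus assume $\Omega_{ij}\le0$ for $i\ne j$.

Let $A=\{i,j\}$ and let $B$ be its complement. Then $(R_{AA})^{-1}=\Omega_{AA}-\Omega_{AB}\Omega_{BB}^{-1}\Omega_{BA}$. A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. Hence the subtracted matrix is entrywise nonnegative, and

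$$0\le-\Omega_{ij}\le R_{ij}/(1-R_{ij}^2).$$

For odd $k$ we have $1-R_{ij}^{k-1}\le\frac{k-1}2(1-R_{ij}^2)$. Since $\sum_{i,j}\Omega_{ij}R_{ij}=d$,

$$\sum_{i,j}\Omega_{ij}R_{ij}^k=d+\sum_{i\ne j}(-\Omega_{ij})R_{ij}(1-R_{ij}^{k-1})\le d^2k.$$

Lemma 2(b) now gives $EV^\top\Omega V\le C\kappa$. Finally $h_n^6/\sigma^2\le\kappa\le Ca_n$, and (14) completes the proof. ■

**Proof of Proposition 3**

(i) Again assume $\kappa\le\kappa_0$. Since $1/\kappa\le n\sigma^2$, Lemma 2(c) gives

$$EV^\top\Omega V\le d\sigma^{-2}E\Psi^2\le C\log\log(16+n\sigma^2)/(n\sigma^2).$$

Insert this bound and $h^6\le1/n$ into (14).

(ii) We show that an accurate $\hat f$ forces $\hat F_1$ to solve a testing problem that is too hard for the first variable alone. The algebra is a finite difference form of the solution of Pexider's equation (Aczél, 1966).

If $\sigma>n^{-1/20}$, then $b_n\asymp n^{-4/5}$ and Proposition 1(ii) suffices. So assume $\sigma\le n^{-1/20}$.

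*Step 1: the alternatives.* For $Z\sim N(0,R)$, write $Z_3=\beta_1Z_1+\beta_2Z_2+s\varepsilon$, where $\varepsilon$ is standard normal and independent of $(Z_1,Z_2)$. By interlacing, the middle eigenvalue of the leading $3\times3$ block is at least $1-\bar\rho$. Hence $s^2=\det R/(1-R_{12}^2)\asymp\sigma^2$. The identity $1-R_{23}^2=\beta_1^2(1-R_{12}^2)+s^2$ gives $|\beta_1|\asymp1$. Likewise $|\beta_2|\asymp1$.

For integers $1\le k\le\log n$, put

$$t_k=\frac1{20\sqrt k},\qquad \mu_k=t_ke^{-k/2},\qquad\theta_k=\min\Big\{s,\frac{t_k}{\sqrt{n\mu_k}}\Big\}.$$

The intervals $I_k=[\sqrt k-2t_k,\sqrt k+2t_k]$ are disjoint, and their normal probabilities are of order $\mu_k$. In logarithmic coordinates, let $(T_\omega(Y_1),Y_2,\dots,Y_d)\sim N(0,R)$, where now

$$T_\omega(y)=y+\sum_k\omega_k\theta_k\psi\big((y-\sqrt k)/t_k\big),\qquad\omega_k\in\{0,1\}.$$

The perturbation and its first three derivatives are $O(s\log^{3/2}n)=o(1)$, so A1 holds.

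Changing $\omega_k$ alters the log-density of $Y_1$ only on $I_k$, and by $O(\theta_k/t_k)$. The squared Hellinger distance between the two laws of $Y_1$ is thus at most $C\mu_k\theta_k^2/t_k^2\le C/n$. By (7), any test between them that uses only the first variable and independent randomization has error probabilities summing to at least $c$.

*Step 2: twelve random points.* Fix $k$, and write $t=t_k$, $\theta=\theta_k$ and $t'=\beta_1t/\beta_2$. Independently of each other and of the data, draw $x$ uniformly on $[\sqrt k-t/8,\sqrt k+t/8]$ and $u,w$ uniformly on $[0,1]$. Set

$$y=R_{12}x+u,\qquad z_-=\beta_1x+\beta_2y+sw,\qquad z_+=z_-+\beta_1t.$$

Form twelve points as follows.

- Take $(x,y)$, $(x+s,y)$ and $(x-t,y+t')$, each with third coordinate $z_-$ or $z_-+s$.
- Take $(x,y+t')$, $(x+s,y+t')$ and $(x+t,y)$, each with third coordinate $z_+$ or $z_++s$.

If $d>3$, append the same independent standard normal coordinates to all twelve.

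The first three coordinates of each point are uniform on a subset of $I_k\times\mathbb R^2$ of volume $ts/4$. On that set, $y_2-R_{12}T_\omega(y_1)$ and $(y_3-\beta_1T_\omega(y_1)-\beta_2y_2)/s$ are bounded, because $\theta\le s$. So the density of $(Y_1,Y_2,Y_3)$ is at least $ce^{-k/2}/s$ there. Each point therefore has density at most $Cf_\omega1\{y_1\in I_k\}/\mu_k$.

Let $\ell=\log(f_\omega/\hat f)$, and let $H_k^2$ be the loss restricted to $\{y_1\in I_k\}$. If $|\ell|>\eta$ and $\eta\le1$, then $(\sqrt{\hat f/f_\omega}-1)^2\ge\eta^2/16$. Markov's inequality gives

$$P_\omega(|\ell|>\eta\text{ at one of the points})\le\frac{C\,E_\omega H_k^2}{\mu_k\eta^2}.\tag{15}$$

*Step 3: a test based on $\hat F_1$.* Put $S_j(y)=\Phi^{-1}(\hat F_j(e^y))$ and $\hat\Omega=\hat R^{-1}$. Wherever $\hat f>0$, its logarithm equals $-\sum_{i<j}\hat\Omega_{ij}S_i(y_i)S_j(y_j)$ plus functions of single coordinates.

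Suppose that $|\ell|\le\eta$ at all twelve points. The increment of $\ell$ when the third coordinate moves from $z_\pm$ to $z_\pm+s$ has the form

$$\frac{\beta_1T_\omega(y_1)+\beta_2y_2}{s}-\beta_1A_\pm\{\hat\Omega_{13}S_1(y_1)+\hat\Omega_{23}S_2(y_2)\}+B_\pm,$$

where $A_\pm$ and $B_\pm$ do not depend on $(y_1,y_2)$. Each of these six increments is at most $2\eta$ in modulus.

The map $T_\omega$ shifts $x$ and $x+s$ by $\omega_k\theta$, and it fixes $x\pm t$. Let $K=\hat\Omega_{23}\{S_2(y+t')-S_2(y)\}$. Within each group, subtract the first increment from the other two. This gives

$$A_\pm\hat\Omega_{13}\{S_1(x+s)-S_1(x)\}=1+O(\eta),$$

$$A_\pm\big[\hat\Omega_{13}\{S_1(x\pm t)-S_1(x)\}\mp K\big]=-\omega_k\theta/s+O(\eta).$$

For small $\eta$, divide the second equation by the first and add over the two signs. All quantities that may involve the other variables cancel, leaving

$$\frac{S_1(x+t)-2S_1(x)+S_1(x-t)}{S_1(x+s)-S_1(x)}=-\frac{2\omega_k\theta}s+O(\eta).\tag{16}$$

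Choose $\eta=c\theta/s$, with $c$ so small that the error in (16) is less than $\theta/s$ in modulus. Declare $\omega_k=1$ when the left side is defined and below $-\theta/s$, and $\omega_k=0$ otherwise. This test uses only the first variable and $x$, and its error probability is bounded by (15). Step 1 therefore gives, for $\omega$ and $\omega'$ differing only at $k$,

$$E_\omega H_k^2+E_{\omega'}H_k^2\ge c\mu_k\theta_k^2/s^2=c\min\{\mu_k,\ t_k^2/(ns^2)\}.$$

Average over $\omega$ and sum over $k$. The term $k=1$ contributes at least $c\min\{1,1/(ns^2)\}$. Each $k\le\log(ns^2)$ contributes at least $c/(kns^2)$. Hence

$$\mathcal R_n(\hat f,R)\ge c\min\Big\{1,\frac{\log\log(16+n\sigma^2)}{n\sigma^2}\Big\}.$$

Proposition 1(ii) supplies the term $n^{-4/5}$. ■

**Proof of Proposition 4**

Use logarithmic coordinates, with $S_j$ and $\ell$ as above. Fix $t\in(0,\sigma]$ and $\epsilon\in(0,1]$, and draw $x,w$ independently and uniformly on $[0,1]$. The six points $(x+it,\ x+\sigma(w+j))$, $i\in\{0,1,2\}$, $j\in\{0,1\}$, each have density at most $Cf$.

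Put $\eta=\epsilon t/(32\sigma)$ and $\Delta_i=S_1(x+it)-S_1(x+(i-1)t)$. If $|\ell|\le\eta$ at all six points, mixed differences give

$$|A\Delta_i-\Omega_{12}t\sigma|\le4\eta,\qquad i=1,2,$$

with the same $A$ for both values of $i$. Since $|\Omega_{12}|\ge3/(8\sigma^2)$ and $S_1$ is nondecreasing, this implies the event

$$\mathcal G=\{0<\Delta_1+\Delta_2<\infty,\ \ |\Delta_1-\Delta_2|\le\epsilon(\Delta_1+\Delta_2)\}.$$

As in (15), it follows that $EH^2(f,\hat f)\ge c\eta^2$ whenever $P(\mathcal G)\le1/2$. Let $M$ be a large constant, and let $m$ be the number of observations of $Y_1$ in $(x,x+2t]$.

If $n\sigma<M$, take $t=\sigma/M^2$ and $\epsilon=1$. Then $P(\mathcal G)\le P(m\ge1)\le1/M$, and $\eta$ is a positive constant.

If $n\sigma\ge M$, take $t=\sigma$ and $\epsilon=1/(M\sqrt{n\sigma})$. By Chebyshev's inequality, with probability at least $3/4$ we have $cn\sigma\le m\le n\sigma$, and the empirical distribution function of $Y_1$ lies in $[1/4,\Phi(3)]$ at both $x$ and $x+2t$.

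Condition on $x$ and on these two values. The count in $(x,x+t]$ is then binomial with $m$ trials and success probability bounded away from 0 and 1. Its point probabilities are at most $C/\sqrt m$. The event $\mathcal G$ confines it to an interval of length at most $C\epsilon m$. The conditional probability of $\mathcal G$ is thus at most $C(\epsilon m+1)/\sqrt m\le C/\sqrt M\le1/4$. Hence $P(\mathcal G)\le1/2$, and $\eta^2\asymp1/(n\sigma)$. ■

## References

Aczél, J. (1966): *Lectures on Functional Equations and Their Applications*. Academic Press, New York.

Birgé, L. (2006): "Model Selection via Testing: An Alternative to (Penalized) Maximum Likelihood Estimators," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 42, 273–325.

Bobkov, S., and M. Ledoux (2019): "One-Dimensional Empirical Measures, Order Statistics, and Kantorovich Transport Distances," *Memoirs of the American Mathematical Society*, 261.

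Bouezmarni, T., and J. Rombouts (2007): "Semiparametric Multivariate Density Estimation for Positive Data Using Copulas," *CIRPÉE Working Paper 07-31*.

Chen, X., Y. Fan, and V. Tsyrennikov (2006): "Efficient Estimation of Semiparametric Multivariate Copula Models," *Journal of the American Statistical Association*, 101, 1228–1240.

Csörgő, M., and P. Révész (1978): "Strong Approximations of the Quantile Process," *Annals of Statistics*, 6, 882–894.

de Melo, W., and S. van Strien (1993): *One-Dimensional Dynamics*. Springer, Berlin.

Durot, C., and D. Mukherjee (2024): "Minimax Optimal Rates of Convergence in the Shuffled Regression, Unlinked Regression, and Deconvolution under Vanishing Noise," arXiv:2404.09306.

Fuhr, R., and M. Kallay (1992): "Monotone Linear Rational Spline Interpolation," *Computer Aided Geometric Design*, 9, 313–319.

Hoff, P., X. Niu, and J. Wellner (2014): "Information Bounds for Gaussian Copulas," *Bernoulli*, 20, 604–622.

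Janson, S. (1997): *Gaussian Hilbert Spaces*. Cambridge University Press, Cambridge.

Joe, H. (2005): "Asymptotic Efficiency of the Two-Stage Estimation Method for Copula-Based Models," *Journal of Multivariate Analysis*, 94, 401–419.

Karlin, S., and Y. Rinott (1983): "M-Matrices as Covariance Matrices of Multinormal Distributions," *Linear Algebra and its Applications*, 52/53, 419–438.

Klaassen, C., and J. Wellner (1997): "Efficient Estimation in the Bivariate Normal Copula Model: Normal Margins Are Least Favourable," *Bernoulli*, 3, 55–77.

Kolmogorov, A., and V. Tikhomirov (1959): "ε-Entropy and ε-Capacity of Sets in Function Spaces," *Uspekhi Matematicheskikh Nauk*, 14(2), 3–86.

Liebscher, E. (2005): "Semiparametric Density Estimators Using Copulas," *Communications in Statistics - Theory and Methods*, 34, 59–71.

Nagler, T., and C. Czado (2016): "Evading the Curse of Dimensionality in Nonparametric Density Estimation with Simplified Vine Copulas," *Journal of Multivariate Analysis*, 151, 69–89.

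Scott, D. (1985): "Averaged Shifted Histograms: Effective Nonparametric Density Estimators in Several Dimensions," *Annals of Statistics*, 13, 1024–1040.

Segers, J., R. van den Akker, and B. Werker (2014): "Semiparametric Gaussian Copula Models: Geometry and Efficient Rank-Based Estimation," *Annals of Statistics*, 42, 1911–1940.

Tsybakov, A. (2009): *Introduction to Nonparametric Estimation*. Springer, New York.
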